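\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Indexability of Risk-Aware Restless Bandits:\\
A Short Proof on the Lattice of Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a risk-aware restless bandit, an agent shares a limited number of
activations among several Markov decision processes (arms) and values each arm
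by the expected utility of its total reward. Akbarzadeh, Adulyasak and Delage
proved that this problem is indexable when the utilities are convex and the arms
satisfy monotonicity and superadditivity conditions. Their proof carries six
properties of an augmented value function through an induction with eighteen
cases. We give a self-contained proof with no case analysis. On the lattice of
histories, the utility of the total reward is non-decreasing and supermodular,
and each step of dynamic programming preserves these two properties. The proof
covers the finite-horizon non-stationary and the infinite-horizon discounted
models. It also allows action-dependent rewards, provided that they are
non-decreasing and supermodular.
\end{abstract}

\section{Introduction}

A restless bandit (RB) consists of several controlled Markov chains, called
\textit{arms}, of which only a few can be activated in each period. Since the
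joint state space grows exponentially with the number of arms,
\citet{whittle1988} proposed to charge a penalty for activation, to solve each
arm separately, and to rank the arms by the penalty at which they turn passive.
This ranking requires \textit{indexability}: an arm that is passive at some
penalty must stay passive at every larger one. For the risk-neutral objective,
sufficient conditions are given by \citet{am2022} and surveyed by
\citet{ninomora2023}.

Risk-aware RB were considered by \citet{mate2021} for binary-state partially
observable arms, and by \citet{aad2025,aad} for fully observable finite arms
with a utility of the total reward. We refer throughout to the extended version,
\citet{aad}. Its main result, Theorem~6, gives indexability over a finite
horizon for convex utilities and ordered arms. Its Theorem~16 is the discounted
counterpart. The proof appends the accumulated reward to the state, as in
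\citet{br2014}, and propagates six properties of the resulting value function.
Three of them are pairwise superadditivity inequalities. At each stage the
optimal policy is first shown to be monotone, and each inequality is then checked
for six patterns of optimal actions.

Our proof uses the whole history as the state. Convexity of the utility then
enters only once, to show that the terminal payoff is supermodular. After that,
a backward step just eliminates two coordinates: the last state by averaging and
the last action by maximizing. There is no accumulated reward to shift, so there
is no convexity to propagate. A single lattice inequality replaces the three
pairwise ones, and the induction uses no information about the optimal policy.

The tools come from lattice programming, and we do not claim them as new.
Preservation of supermodularity under maximization and under increasing convex
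transformations is due to \citet{topkis1978,topkis1998}. Its use in stochastic
dynamic programming is developed by \citet{hp1992}, \citet{topkis1998} and
\citet{sm2002}. Our averaging step is of the kind used by \citet{aj2013}, in
whose model a parameter enters both the transition kernel and the value
function. \citet[Theorem~3]{light2021} proves that optimal actions are monotone
in a payoff parameter, which covers the risk-neutral discounted case. Its
hypothesis on the transitions can fail once the state is augmented
(Remark~\ref{rem:augment}). From \citet{aad} we keep the idea of treating the
negated penalty as an ordered coordinate, and the use of summation by parts.

This note makes two contributions. The first is the short proof, in which every
lattice fact that we use is proved. The second is a sharper picture of the
hypotheses: the rewards may depend on the action, while a two-state example shows
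that convexity cannot be omitted. The total variation criteria and the regret
bound of \citet{aad} are separate results and are not discussed here.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:whittle} derives
indexability from one lemma on the value function, Section~\ref{sec:inf} turns to
the infinite horizon, and Section~\ref{sec:conclusion} concludes. The lemma is
proved in Appendix~\ref{app:value}, and the passage to the infinite horizon in
Appendix~\ref{app:inf}.

\section{Problem Definition for Finite-Horizon RB}\label{sec:prob}

\subsection{Notation}

Every lattice $L$ below is a finite product of subsets of $\R$, ordered
coordinatewise, with coordinatewise maximum $\vee$ and minimum $\wedge$. A
function $f:L\to\R$ is \textit{supermodular} if
\[
f(z\vee z')+f(z\wedge z')\ge f(z)+f(z')\qquad\text{for all } z,z'\in L.
\]
We write $\Cone(L)$ for the set of non-decreasing supermodular functions on $L$.
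It contains the constants and is closed under non-negative linear combinations
and pointwise limits. A member of $\Cone(L)$, viewed as a function on
$L\times L'$, belongs to $\Cone(L\times L')$.

If $f$ is supermodular on $L\times L'$, the definition applied to the points
$(z,y')$ and $(z',y)$ gives
\begin{equation}\label{eq:incdiff}
f(z,y)-f(z',y)\ge f(z,y')-f(z',y')\qquad\text{whenever } z\ge z' \text{ and } y\ge y'.
\end{equation}
\citet{aad} call this property superadditivity. When $L$ and $L'$ are totally
ordered, every incomparable pair has this form, so \eqref{eq:incdiff} is
equivalent to supermodularity.

\subsection{Planning Problem}

An arm has a finite state space $\X$, an initial state $x_0$, and the action set
$\A=\{0,1\}$, where $0$ is passive and $1$ is active. At time
$t\in\{0,\dots,T-1\}$, action $a$ in state $x$ earns the reward
$r_t(x,a)\in[0,r_{\max}]$ and leads to state $y$ with probability $P_t(y|x,a)$.
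The arm also has a non-decreasing Lipschitz utility function $U$. Different arms
are marked by a superscript and move independently given the actions.

\medskip\noindent\textbf{Problem RFNRB (risk-aware finite-horizon non-stationary RB).}
Among the history-dependent policies that activate at most $M$ of $N$ arms in
each period, maximize
\[
\E\Bigl[\sum_{i=1}^N U^i\Bigl(\sum_{t=0}^{T-1} r^i_t(X^i_t,A^i_t)\Bigr)\Bigr].
\]

\section{Indexability and Whittle Index}\label{sec:whittle}

\subsection{Solution to the Relaxation on Histories}

Whittle's relaxation imposes the activation limit only on average and prices it
with a multiplier $\lambda\ge0$. This leaves one problem per arm, so we drop the
superscript. The problem is to maximize, over history-dependent policies,
\begin{equation}\label{eq:arm}
\E\Bigl[U\Bigl(\sum_{t=0}^{T-1} r_t(X_t,A_t)\Bigr)-\lambda\sum_{t=0}^{T-1}c_tA_t\Bigr],
\end{equation}
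where $c_t=1/T$. We allow arbitrary weights $c_t>0$, for use in
Section~\ref{sec:inf}.

Let $\Hist_t:=(\X\times\A)^t\times\X$ be the lattice of all histories
$h=(x_0,a_0,\dots,a_{t-1},x_t)$, whether or not they have positive probability.
For $\phi\in\R$, which stands for $-\lambda$, define
\begin{align}
V_T(\phi,h)&:=U\Bigl(\sum_{t=0}^{T-1}r_t(x_t,a_t)\Bigr), && h\in\Hist_T,\label{eq:VT}\\
F_t(\phi,h,a)&:=\sum_{y\in\X}P_t(y|x_t,a)\,V_{t+1}\bigl(\phi,(h,a,y)\bigr), && h\in\Hist_t,\ t<T,\label{eq:F}\\
V_t(\phi,h)&:=\max_{a\in\A}\bigl\{c_t\phi a+F_t(\phi,h,a)\bigr\}, && h\in\Hist_t,\ t<T.\label{eq:V}
\end{align}
This is backward induction on a finite decision tree. Thus $V_t(-\lambda,h)$ is
the largest expected utility attainable from $h$, net of the penalties paid from
time $t$ on. Any policy that always selects a maximizer in \eqref{eq:V} with
$\phi=-\lambda$ is optimal for \eqref{eq:arm}.

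\subsection{A Class of Indexable Arms}

We use the notion of indexability in \citet[Definition~3]{aad}.

\begin{definition}[Indexability and Whittle index]\label{def:index}
The problem is \emph{indexable} if every arm has a family
$\{\pi_\lambda\}_{\lambda\ge0}$ of optimal policies for \eqref{eq:arm} whose
passive sets
\[
\mathcal{W}_\lambda:=\{(t,h): h\in\Hist_t,\ \pi_{\lambda,t}(h)=0\}
\]
are non-decreasing in $\lambda$. The \emph{Whittle index} is then
$w(h,t):=\inf\{\lambda\ge0:(t,h)\in\mathcal{W}_\lambda\}$.
\end{definition}

\begin{assumption}\label{ass:arm}
The utility $U$ is convex and non-decreasing, and $\X=\{1,\dots,n\}$. For all $t$
and $k$, the reward $r_t$ and the tail probability
\[
q_{t,k}(x,a):=\sum_{y\ge k}P_t(y|x,a)
\]
belong to $\Cone(\X\times\A)$.
\end{assumption}

Assumption~4 of \citet{aad} is a special case. It asks the same of $U$ and $\X$.
Its conditions 4.d, 4.e and 4.f say that $q_{t,k}$ is non-decreasing in $a$,
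non-decreasing in $x$, and satisfies \eqref{eq:incdiff}. Its conditions 4.b and
4.c say that $r_t$ is a non-decreasing function of $x$ alone, and such a function
lies in $\Cone(\X\times\A)$.

\begin{lemma}[Supermodular Value Function]\label{lem:value}
Under Assumption~\ref{ass:arm}, $V_t\in\Cone(\R\times\Hist_t)$ for $t\le T$, and
$F_t\in\Cone(\R\times\Hist_t\times\A)$ for $t<T$.
\end{lemma}

The proof is in Appendix~\ref{app:value}. The next result contains Theorem~6 of
\citet{aad}.

\begin{theorem}[Indexability of Problem RFNRB]\label{thm:finite}
If every arm satisfies Assumption~\ref{ass:arm}, then Problem RFNRB is indexable,
with a Whittle index $w(h,t)$ that is non-decreasing in $h$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:value} and \eqref{eq:incdiff}, the difference
$F_t(\phi,h,1)-F_t(\phi,h,0)$ is non-decreasing in $(\phi,h)$. Hence the advantage
of activation,
\[
\Delta_t(\lambda,h):=-c_t\lambda+F_t(-\lambda,h,1)-F_t(-\lambda,h,0),
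\]
is strictly decreasing in $\lambda$ and non-decreasing in $h$. The policy that
activates exactly when $\Delta_t(\lambda,h)>0$ selects a maximizer in
\eqref{eq:V}, so it is optimal. Its passive set
$\{(t,h):\Delta_t(\lambda,h)\le0\}$ grows with $\lambda$. If this set contains
$(t,h)$, it also contains $(t,h')$ for all $h'\le h$, so $w(h',t)\le w(h,t)$.
\end{proof}

\begin{remark}[The augmented state]\label{rem:augment}
Histories are needed only for the proof. By \eqref{eq:VT}--\eqref{eq:V}, $V_t$ and
$F_t$ depend on $h$ only through $x_t$ and the accumulated reward
$s=\sum_{j<t}r_j(x_j,a_j)$. The policies above are therefore Markovian in
$(x,s)$, which recovers Lemma~5 of \citet{aad}. On the other hand, the augmented
transitions need not satisfy the usual hypothesis that each upper set has a
probability that is superadditive in state and action. For instance, let the
current reward be zero and the next state be $1+a$. For $s\in\{0,1\}$, the upper
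set $\{x'\ge2\text{ or }s'\ge1\}$ has probability $\max(s,a)$, which violates
\eqref{eq:incdiff}.
\end{remark}

\begin{remark}[Convexity cannot be omitted]\label{rem:concave}
Label two states $0$ and $1$, and take $T=4$ with the deterministic transitions
$X_1=A_0$, $X_2=A_1$, $X_3=X_2A_2$ and $X_4=0$. Let $r_1(x,a)=3x$, $r_3(x,a)=4x$,
$r_0=r_2=0$ and $U(s)=\min(s,4)$. The probabilities of moving to state $1$ are
$a$, $a$, $xa$ and $0$, so every requirement of Assumption~\ref{ass:arm} holds
except convexity. The total reward is $3A_0+4A_1A_2$. The best values of
\eqref{eq:arm} with $A_0=0$ and with $A_0=1$ are, respectively,
\[
\max\{0,\ 4-\lambda/2\}\qquad\text{and}\qquad\max\{3-\lambda/4,\ 4-3\lambda/4\}.
\]
They equal $3$ and $5/2$ at $\lambda=2$, and $0$ and $1$ at $\lambda=8$. Every
optimal policy thus starts passive at $\lambda=2$ and active at $\lambda=8$, and
the arm is not indexable.
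\end{remark}

\section{Infinite-Horizon Stationary RB}\label{sec:inf}

Now let the rewards $r$ and the transitions $P$ be independent of time, and fix a
discount factor $\beta\in(0,1)$.

\medskip\noindent\textbf{Problem RISRB (risk-aware infinite-horizon stationary RB).}
Under the same activation limit, maximize
$\E\bigl[\sum_{i=1}^N U^i\bigl(\sum_{t\ge0}\beta^t r^i(X^i_t,A^i_t)\bigr)\bigr]$
over history-dependent policies.
\medskip

The relaxed objective of one arm is
\begin{equation}\label{eq:arm-inf}
\E\Bigl[U\Bigl(\sum_{t=0}^{\infty}\beta^t r(X_t,A_t)\Bigr)-\lambda\sum_{t=0}^{\infty}\beta^tA_t\Bigr].
\end{equation}
By bounded convergence, it is the limit of its finite-horizon truncations.
Indexability is defined as in Definition~\ref{def:index}, with
\eqref{eq:arm-inf} in place of \eqref{eq:arm}. The following result contains
Theorem~16 of \citet{aad}.

\begin{theorem}[Indexability of Problem RISRB]\label{thm:inf}
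If every arm satisfies Assumption~\ref{ass:arm}, then Problem RISRB is indexable,
with a Whittle index $w(h,t)$ that is non-decreasing in $h$.
\end{theorem}

The proof, in Appendix~\ref{app:inf}, lets $T\to\infty$ in Lemma~\ref{lem:value}.

\section{Conclusion}\label{sec:conclusion}

The indexability theorem of \citet{aad} follows from the fact that backward
induction on histories preserves non-decreasing supermodular functions. The
utility appears only in the terminal condition, so Theorem~\ref{thm:finite}
remains true for any terminal payoff in $\Cone(\Hist_T)$. For risk-averse
utilities, Remark~\ref{rem:concave} shows that these conditions on rewards and
transitions are not enough.

\appendix

\section{Proof of Lemma~\ref{lem:value}}\label{app:value}

\subsection{Technical Lemma}

The three parts below correspond to the three lines
\eqref{eq:VT}--\eqref{eq:V} of the recursion.

\begin{lemma}[Preservation of Supermodularity]\label{lem:closure}
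Let $L$ be a lattice and $\X=\{1,\dots,n\}$.
\begin{enumerate}
\item[(a)] If $g\in\Cone(L)$ and $U$ is convex and non-decreasing, then
$U\circ g\in\Cone(L)$.
\item[(b)] Let $(p_z)_{z\in L}$ be probability distributions on $\X$ whose tails
$q_k(z):=\sum_{y\ge k}p_z(y)$ belong to $\Cone(L)$. If $f\in\Cone(L\times\X)$,
then $z\mapsto\sum_y p_z(y)f(z,y)$ belongs to $\Cone(L)$.
\item[(c)] If $Q$ is supermodular on $L\times\A$ and $Q(\cdot,a)$ is
non-decreasing for each $a$, then $V(z):=\max_aQ(z,a)$ belongs to $\Cone(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z,z'\in L$, and put $u:=z\vee z'$ and $\ell:=z\wedge z'$.

(a) The composition is non-decreasing. Let $d:=g(z')-g(\ell)\ge0$. Then
$g(u)\ge g(z)+d$ and $g(z)\ge g(\ell)$. Monotonicity and then convexity of $U$ give
\[
U(g(u))-U(g(z))\ge U(g(z)+d)-U(g(z))\ge U(g(\ell)+d)-U(g(\ell))=U(g(z'))-U(g(\ell)).
\]

(b) For $g:\X\to\R$, write $p_zg:=\sum_yp_z(y)g(y)$. Summation by parts gives
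$p_zg=g(1)+\sum_{k=2}^n\bigl(g(k)-g(k-1)\bigr)q_k(z)$. Therefore
\begin{equation}\label{eq:tails}
z\mapsto p_zg\ \text{ belongs to }\Cone(L)\text{ for every non-decreasing }g.
\end{equation}
Let $f_z:=f(z,\cdot)$. If $z\ge z'$, then
$p_zf_z\ge p_zf_{z'}\ge p_{z'}f_{z'}$, which proves monotonicity. For arbitrary
$z$ and $z'$,
\begin{align*}
p_uf_u-p_zf_z
&=p_u(f_u-f_z)+(p_u-p_z)f_z\\
&\ge p_u(f_{z'}-f_\ell)+(p_{z'}-p_\ell)f_z\\
&\ge p_{z'}(f_{z'}-f_\ell)+(p_{z'}-p_\ell)f_\ell
\;=\;p_{z'}f_{z'}-p_\ell f_\ell .
\end{align*}
The first inequality uses supermodularity twice: that of $f$, which gives
$f_u-f_z\ge f_{z'}-f_\ell$ pointwise, and that in \eqref{eq:tails} for the fixed
function $g=f_z$. The second uses the monotonicity in \eqref{eq:tails} twice: for
$g=f_{z'}-f_\ell$ with $u\ge z'$, and for $g=f_z-f_\ell$ with $z'\ge\ell$. Both of
these functions are non-decreasing on $\X$ by \eqref{eq:incdiff}.

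(c) A maximum of non-decreasing functions is non-decreasing. If $a$ and $a'$ are
maximizers at $z$ and $z'$, then
\[
V(u)+V(\ell)\ge Q(u,a\vee a')+Q(\ell,a\wedge a')\ge Q(z,a)+Q(z',a')=V(z)+V(z').\qedhere
\]
\end{proof}

\subsection{Backward Induction}

The total reward $\sum_{t<T}r_t(x_t,a_t)$ is a sum of members of
$\Cone(\R\times\Hist_T)$, so $V_T\in\Cone(\R\times\Hist_T)$ by
Lemma~\ref{lem:closure}(a).

Suppose that $V_{t+1}\in\Cone(\R\times\Hist_{t+1})$. Apply
Lemma~\ref{lem:closure}(b) with $L=\R\times\Hist_t\times\A$, $f=V_{t+1}$ and
$p_{(\phi,h,a)}=P_t(\cdot|x_t,a)$. The tails are $q_{t,k}(x_t,a)$, which lie in
$\Cone(L)$ by Assumption~\ref{ass:arm}. Hence $F_t\in\Cone(L)$.

The function $c_t\phi a$ satisfies \eqref{eq:incdiff} on $\R\times\A$, so it is
supermodular. It is non-decreasing in $\phi$ because $a\ge0$. Thus
Lemma~\ref{lem:closure}(c) applies to $Q=c_t\phi a+F_t$ and gives
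$V_t\in\Cone(\R\times\Hist_t)$. \qed

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

For $T\le\infty$, let $R_T:=\sum_{j<T}\beta^jr(X_j,A_j)$. For $\phi\in\R$ and
$h\in\Hist_t$, define
\[
G_t:=U(R_\infty)+\phi\sum_{j\ge t}\beta^jA_j,
\qquad
V_t(\phi,h):=\sup_\pi\E^\pi_h[G_t],
\]
where $\E^\pi_h$ refers to the process continued from $h$ under the policy $\pi$.
Define $F_t$ from $V_{t+1}$ by \eqref{eq:F}. Let $V^T_t$ and $F^T_t$ be the
functions \eqref{eq:VT}--\eqref{eq:V} for the horizon $T$ with $P_t=P$,
$r_t=\beta^tr$ and $c_t=\beta^t$. This finite-horizon arm satisfies
Assumption~\ref{ass:arm}.

Let $K$ be a Lipschitz constant of $U$. On every path, discarding the rewards and
penalties from time $T\ge t$ on changes $G_t$ by at most
$\varepsilon_T:=(Kr_{\max}+|\phi|)\beta^T/(1-\beta)$. Therefore
\begin{equation}\label{eq:trunc}
|V_t(\phi,h)-V^T_t(\phi,h)|\le\varepsilon_T\qquad\text{for all } t\le T\text{ and }h\in\Hist_t.
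\end{equation}
So $V^T_t\to V_t$ and $F^T_t\to F_t$ pointwise as $T\to\infty$. The limits satisfy
\eqref{eq:V}, and $F_t\in\Cone(\R\times\Hist_t\times\A)$ by Lemma~\ref{lem:value}.

Let $\pi$ be a policy that always selects a maximizer in \eqref{eq:V}, and let
$H_T$ be the random history at time $T$. Iterating \eqref{eq:F} and \eqref{eq:V}
gives
\[
V_t(\phi,h)=\E^\pi_h\Bigl[V_T(\phi,H_T)+\phi\sum_{j=t}^{T-1}\beta^jA_j\Bigr].
\]
By \eqref{eq:trunc} with $t=T$, we have $|V_T(\phi,H_T)-U(R_T)|\le\varepsilon_T$.
The bracket is therefore within $2\varepsilon_T$ of $G_t$. Letting $T\to\infty$
yields $V_t(\phi,h)=\E^\pi_h[G_t]$, so $\pi$ is optimal.

The proof of Theorem~\ref{thm:finite} used only the supermodularity of $F_t$ and
the optimality of such policies. It now applies unchanged with $c_t=\beta^t$. \qed

\end{document}
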